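# Random Projections Simulate Interactive Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounds for compressive classifiers say how many random projections suffice for data of a given intrinsic dimension. They leave open whether a nonlinear compression scheme, steered by a learner who knows the data distribution, could manage with far less. For data embedded in the ambient space by a Gaussian matrix, we show that it cannot. The whole transcript of any $b$-bit protocol between sensor and learner, with any number of rounds, can be sampled to total variation error $\varepsilon$ from one non-adaptive random projection of dimension $b\,\mathrm{polylog}(b/\varepsilon)$. This holds at every input, with or without noise, and independently of all dimensions. Consequently, the known bound for the compressive Fisher Linear Discriminant is optimal, up to logarithmic factors, among all dimension-adaptive compression schemes.

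**Keywords:** Random Projections, Compressed Learning, Communication Complexity

## 1 Introduction and problem setting

Random projection (RP) compresses data without knowing anything about it, yet its performance adapts to the structure of the data. Kabán and Durrant [11] established this for the Fisher Linear Discriminant (FLD). For $m$ Gaussian classes with covariance $\Sigma$ and means at distance $\Delta$, they showed that a projection dimension of order $\mathrm{Tr}(\Sigma)\log m/\Delta^2$ suffices in any ambient dimension, in the range below the effective rank of $\Sigma$. Related guarantees cover low-rank mixtures [16] and compressive ensembles [17].

The authors of [11] proposed reading the required projection dimension as the difficulty of the task. This needs a converse, since the number might only measure a weakness of RP. A sensor could use a nonlinear code. A learner who knows the distribution could also tell the sensor what to measure, and revise its instructions after each answer. We prove that all such schemes gain at most a polylogarithmic factor, for every task at once.

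Earlier converses are of two kinds. The first treats particular tasks. Without interaction, these include inner product estimation [1] and sketched least squares [5]. With interaction, they include gap Hamming distance [3], correlation testing [18], and the vector-in-subspace problem, where the exponent $1/3$ of Klartag and Regev [12] was recently raised to the optimal $1/2$ by Wang [20]. Closest to our setting, Hadar, Liu, Polyanskiy and Shayevitz [7] showed that $b$ interactive bits are worth $O(b)$ samples for estimating a scalar Gaussian correlation. Up to logarithms, our theorem gives this exchange rate in every dimension and for every decision problem.

The second kind replaces a general algorithm by a structured one. Linear sketches simulate turnstile algorithms on very long streams [14], and one-way protocols with a number of players proportional to the dimension [9]. Parity decision trees simulate deterministic two-party protocols for XOR functions at polynomial cost [8]. Randomised protocols for functions composed with a large index gadget reduce to decision trees [6]. Our result is a simulation theorem in this tradition, for two randomised parties, with a non-adaptive linear simulator.

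### 1.1 Problem setting

**Data.** We use the noisy subspace model of [11, Section 2.3], with the subspace in random position. Let $G\in\mathbb R^{d\times s}$ and $\zeta\in\mathbb R^d$ have independent standard normal entries. A latent point $x\in\mathbb R^s$ with $\|x\|\le1$ produces the data point

$$W=Gx+\sqrt{1-\|x\|^2}\,\zeta. \tag{1}$$

The noiseless case is $\|x\|=1$. Data of the form $GX+\sigma\zeta$ reduce to (1) by rescaling, once $\|X\|$ is fixed. We say that $(W,G)$ has *cross-covariance* $x$. Its $d$ rows are independent, and we denote their common law by $P_x$.

Project the data onto a random $k$-dimensional subspace, with the projection matrix orthonormalised. By rotation invariance, the projected point and the projected embedding form $k$ independent rows with law $P_x$. We therefore call such a sample a *$k$-dimensional RP of $x$*. For $\|x\|=1$ it is the pair $(R,Rx)$, where $R\in\mathbb R^{k\times s}$ is standard Gaussian.

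**Protocols.** The sensor holds $W$. The learner holds $G$, and so has complete knowledge of where the data lie. They exchange $b$ bits in total, in any order, using private coins and unlimited computation. Any final answer is part of the transcript. Shared coins can be handled by conditioning on them.

A protocol is a binary tree of depth $b$ in which each internal node belongs to one party. Node $v$ is reached with probability $f_v(W)h_v(G)$. A *learner strategy* is any family of measurable functions $h_v\ge0$ satisfying

$$h_{\rm root}=1,\qquad h_{v0}+h_{v1}=h_v\ \text{ at learner nodes},\qquad h_{v0}=h_{v1}=h_v\ \text{ at sensor nodes}. \tag{2}$$

Sensor strategies $(f_v)$ are defined symmetrically. For any two strategies and any arguments, the sum of $f_\pi h_\pi$ over the leaves $\pi$ equals one. The transcript has law $p(x)$, where $p_\pi(x)=\mathrm E_x[f_\pi(W)h_\pi(G)]$.

Throughout, $C$ denotes an absolute constant that may change from line to line.

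## 2 Three elementary cases

These cases show what form a general theorem can take, and what it must imply.

### 2.1 Both directions must be counted

If feedback were free, the learner could describe its classifier and the sensor could reply with the label. The same happens when one description is reused for very many points. We therefore charge for all bits exchanged in order to process one point.

### 2.2 Linear dependence on $b$ is necessary

Let $s=1$, $d\ge b\ge32$ and $x=\pm4/\sqrt b$. The sensor sends the signs of $b-1$ coordinates, and the learner announces whether most of them agree with the signs in $G$. Each agrees with probability $\frac12+\frac1\pi\arcsin x$. By Hoeffding's inequality, the sign of $x$ is found with error below $0.05$.

The Kullback–Leibler divergence between the two laws of one row is at most $64/b$. Imitating this protocol therefore requires $k=\Omega(b)$.

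### 2.3 Classes that lie in two subspaces

Let one class be uniform on the unit sphere of the first $s/2$ coordinates, and the other on that of the last $s/2$. By Mehler's formula, the likelihood ratios $dP_x/dP_0$ and $dP_{x'}/dP_0$ have inner product $(1-\langle x,x'\rangle)^{-1}$ when $x,x'$ are in the open ball.

Take $X,X'$ independently from one class. Then $(1-\langle X,X'\rangle)/2$ has law $\mathrm{Beta}(a,a)$ with $2a=s/2-1$. Passing to the boundary by lower semicontinuity, the $\chi^2$-divergence of the projected class from $P_0^k$ is at most

$$\mathrm E(1-\langle X,X'\rangle)^{-k}-1=\prod_{i=1}^k\frac{2a-i}{2a-2i}-1\le e^{Ck^2/s}-1\qquad(k\le s/20).$$

So RP needs $k=\Omega(\sqrt s)$ to separate these classes.

## 3 Main result: Simulating a protocol from a random projection

**Theorem 1.** *Let $b\ge2$, $\varepsilon\in(0,1/2)$ and*

$$k\ge C\,b\log^{21}(b/\varepsilon). \tag{3}$$

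*For all $s,d$ and every $b$-bit protocol, there is a randomised decoder with the following property. For every $x$ with $\|x\|\le1$, its output on a $k$-dimensional RP of $x$ has a law within total variation distance $\varepsilon$ of the transcript law $p(x)$.*

Only the decoder depends on the protocol. The same projection serves all protocols and all inputs.

With noise, the comparison can be made in bits on both sides. Suppose $1-\|x\|^2\ge\sigma^2$. Given the projected embedding, each projected coordinate is Gaussian with standard deviation at least $\sigma$. Clip the coordinates at $\pm\sqrt{2\log(2k/\varepsilon)}$, round them to a grid of width $\varepsilon\sigma/k$, and let the decoder resample uniformly within each cell. This changes their law by $O(\varepsilon)$, so $O(\log(k/(\varepsilon\sigma)))$ bits per coordinate suff(ice).

For classification, let $(X,Y)$ have any distribution on $\mathbb R^s\times\{1,\dots,m\}$. Write $\mathrm{Bayes}(O)$ for the least probability of error in predicting $Y$ from an observation $O$.

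**Corollary 1.** *Let $k$ satisfy (3), and let $R\in\mathbb R^{k\times s}$ and $\zeta'\in\mathbb R^k$ be standard Gaussian.*

*a) If a $b$-bit protocol on $(GX+\sigma\zeta,G)$ announces $Y$ with error $\beta$, where $\sigma\ge0$, then*
$$\mathrm{Bayes}(R,\,RX+\sigma\zeta',\,\|X\|)\le\beta+\varepsilon .$$

*b) Let $X$ have a density. Suppose that for every $d\ge s$ some $b$-bit protocol has error at most $\beta$ on $(\iota(X),\iota)$ for all affine isometries $\iota:\mathbb R^s\to\mathbb R^d$. Then*
$$\mathrm{Bayes}(R,RX)\le\beta+\varepsilon .$$

*Proof.* For a), condition on $\|X\|$, rescale, and apply Theorem 1.

For b), we may assume $k<s$. Write $G=UP$ in polar form, so that the isometry $U$ is independent of $P$. For fixed $z\in\mathbb R^s$,
$$G(X+z)/\sqrt d=U(X'+z),\qquad X'=P(X+z)/\sqrt d-z .$$
As $d\to\infty$ we have $P/\sqrt d\to I$. Since $X$ has a density, $(X',Y)\to(X,Y)$ in total variation. Running the protocol with $\iota=U(\cdot+z)$ and applying a) gives $\mathrm{Bayes}(R,RX,\|X+z\|)\le\beta+\varepsilon$.

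Now take $z=\lambda g$, with $g$ a known standard Gaussian vector, and choose $v$ with $Rv=0$ and $\langle g,v\rangle=1$. Observing $(RX,\|X+\lambda g\|)$ is equivalent to applying $R$ and $g^T$ to $X+\|X\|^2v/(2\lambda)$. As $\lambda\to\infty$, this map of $X$ tends to the identity locally in $C^1$, so its class-conditional laws tend to those of $X$ in total variation. Thus the norm can be replaced by one more row, which we absorb into $C$. □

Part b) is the precise sense in which RP is as dimension-adaptive as any compression scheme. The competing protocol may even be designed for the exact shape of the distribution.

### 3.1 Projection dimension as a measure of difficulty

Lower bounds for RP now become lower bounds for all protocols. Let $r(\Sigma)=\mathrm{Tr}(\Sigma)/\lambda_{\max}(\Sigma)$ be the effective rank.

**Corollary 2.** *Consider $m$ equiprobable classes $\mathcal N(\mu_y,\Sigma)$ with $\Sigma\succ0$. Put $\Delta^2=\frac1m\sum_y\|\mu_y-\bar\mu\|^2$, where $\bar\mu$ is the overall mean. If the hypothesis of Corollary 1b) holds with $\beta=0.1$, then*

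$$C\,b\log^{21}b\ \ge\ \min\Big\{r(\Sigma),\ \frac{\mathrm{Tr}(\Sigma)}{\Delta^2}\log m\Big\}.$$

*Proof.* Take $\varepsilon=0.05$ and the least $k$ allowed by (3). With probability at least $1/2$ over $R$, the Bayes error given $R$ is at most $0.3$. For such $R$, Fano's inequality gives $I(Y;RX)\ge0.1\log m$.

Suppose $k\le r(\Sigma)/C$, since otherwise we are done. Bernstein's inequality on a $1/4$-net of the sphere in $\mathbb R^k$ [19] gives $R\Sigma R^T\succeq\frac12\mathrm{Tr}(\Sigma)I$ with probability at least $0.9$. Also $\frac1m\sum_y\|R(\mu_y-\bar\mu)\|^2\le10k\Delta^2$ with probability at least $0.9$.

Fix $R$ in all three events. The mutual information is at most the average divergence of the projected classes from $\mathcal N(R\bar\mu,R\Sigma R^T)$. Hence $0.1\log m\le10k\Delta^2/\mathrm{Tr}(\Sigma)$. □

When the distances between class means are comparable, this matches eq. (15) of [11] in its range $k\le Cr(\Sigma)$, up to logarithms.

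**Application.** For the classes of Section 2.3, Corollary 1a) gives $b=\Omega(\sqrt s/\log^{21}s)$. Here the task is to decide which of the learner's two random subspaces contains the sensor's vector. A one-line moment calculation thus yields the square-root exponent for this variant of the problem in [12, 20]. It does not replace the sharper result of [20].

### 3.2 Proof of Theorem 1

We cut $(W,G)$ into independent Gaussian blocks and remove them one at a time. A block affects the learner's strategy so little that its effect can be reproduced from polylogarithmically many rows of the RP. This works when the prior on $x$ is spread over many directions, which we arrange using a first batch of rows.

We prove the theorem with error $C\varepsilon$, which is equivalent. Set

$$n=\lceil C_0(b+\log(1/\varepsilon))\rceil,\quad L=\log(n/\varepsilon),\quad q=\lceil20L\rceil,$$
$$\gamma=c_0L^{-3/2},\quad\delta=\gamma^2/4,\quad k_2=\lceil C_1nL^8\rceil .$$

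The absolute constants are chosen in this order: $C_0$ large, $c_0$ small, $C_1$ large. In particular, $q\le n$ and $n^22^be^{-n}\le\varepsilon$.

**Gaussian tools.** Write $h^{=j}$ for the Hermite component of degree $j$. We use the following standard facts [10, 13].

- **(G1)** Hypercontractivity: $\|h^{=j}\|_q\le q^{j/2}\|h^{=j}\|_2$, and $\|h^{=j}\|_2\le a^{j/2}\|h\|_{1+1/a}$ for $a\ge1$. By interpolation, $\|h\|_2\le e^a\|h\|_1$ therefore implies $\|h^{=j}\|_2\le e^2a^{j/2}\|h\|_1$.
- **(G2)** If $\log h$ is $\lambda$-Lipschitz, then $\|h\|_2\le e^{\lambda^2}\|h\|_1$.
- **(G3)** If $V\sim\mathcal N(0,\sigma^2I)$ under $P$ and $dQ/dP\le e^a$, then $\|\mathrm E_QV\|\le\sigma\sqrt{2a}$.

Mehler's formula for Hermite tensors reads $\mathrm E_x[\mathrm{He}_j(G)\mid W]=\mathrm{He}_j(W)\otimes x^{\otimes j}$. It gives

$$p_{f,h}(x):=\mathrm E_x[f(W)h(G)]=\sum_{j\ge0}\langle f,\,T_j[h]\,x^{\otimes j}\rangle,\qquad\|T_j[h]\|_{\rm HS}\le\|h^{=j}\|_2. \tag{4}$$

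Here $T_j[h]$ is linear in $h$, symmetric in its $j$ arguments, and takes values in the Hermite polynomials of degree $j$ in $W$. For bounded $f,h$, the series converges uniformly on $\|x\|\le1$.

**Local coordinates.** Given a centre $c$ with $\|c\|<1$, rotate so that $c=\rho e_1$ with $\rho\ge0$. Put

$$\kappa=1-\rho,\qquad\Lambda=\mathrm{diag}(\sqrt\kappa,1,\dots,1),\qquad\xi=\sqrt{2/\kappa}\,\Lambda^{-1}(x-c).$$

Write $\xi=(\xi_1,\xi^\perp)$. A finitely supported law on the unit ball is *$M$-flat about $c$* if $|\xi_1|\le\delta$ almost surely and

$$\Pr\{|\langle v,\xi^\perp\rangle|>\delta\}\le e^{-M}\quad\text{for every unit vector }v.$$

Since $\|x^\perp\|^2\le2(1-x_1)$, flatness implies $\|\xi\|\le3$.

**Lemma 1.** *Let $X$ have a finitely supported law $\nu$ on the open unit ball, and let $M\ge1$. From $O(M/\delta^4)$ rows one can choose a random centre $c$ with the following property. There is an event $E$ of probability at least $1-4e^{-M/16}$ such that the law of $X$, given $c$ and $E$, is $M$-flat about $c$.*

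*Proof.* Put $\eta=\delta/4$, $N=\lceil16M/\eta^2\rceil$, $r_c=\sqrt{1-\|c\|^2}$ and
$$K_c(x)=\Big(\frac{r_c}{1-\langle c,x\rangle}\Big)^N .$$
Choose a finite mixture $S=\sum_c\alpha_cK_c$ maximising $\mathrm E\log S(X)$. It exists by compactness and Carathéodory's theorem, since $K_c(x)\to0$ as $\|c\|\to1$. As in the theory of mixture likelihoods [15], the first-order condition is
$$\sum_x\nu(x)K_{c'}(x)/S(x)\le1\quad\text{for every }c'. \tag{5}$$

Define $\nu_c=\nu K_c/S$. For $c=\rho e_1$ and $\|v\|<1$, set
$$\tilde x=\frac{(x_1-\rho,\ r_cx^\perp)}{1-\rho x_1},\qquad c'=\frac{(\rho+v_1,\ r_cv^\perp)}{1+\rho v_1}.$$
This is the hyperbolic recentring familiar from conformal barycentres [4]. Direct substitution gives $r_{c'}=r_c\sqrt{1-\|v\|^2}/(1+\rho v_1)$ and
$$\frac{K_{c'}(x)}{K_c(x)}=\Big(\frac{\sqrt{1-\|v\|^2}}{1-\langle v,\tilde x\rangle}\Big)^N .$$
Take $v=\eta u$ with $\|u\|=1$. Then (5) and Markov's inequality give
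$$\nu_c\{\langle u,\tilde x\rangle>\eta\}\le(1-\eta^2)^{N/2}\le e^{-8M}. \tag{6}$$

Now take $k_1=\lceil N^2/M\rceil$ rows $(W',R)$, and replace $2(1-\langle c,X\rangle)$ in $K_c(X)$ by its estimate $\|W'-Rc\|^2/k_1+r_c^2$. The result is $\hat K_c=K_c(X)V_c^{-N}$. Given $X$, the variable $V_c$ is a convex combination of $1$ and a $\chi^2_{k_1}/k_1$ variable. Choose $c$ with probability proportional to $\alpha_c\hat K_c$.

By convexity,
$$\mathrm E[V_c^{-N}\mid X]\le\prod_{i=1}^N(1-2i/k_1)^{-1}\le e^{4M}.$$
Let $\bar V$ be the average of the $V_c$ with weights $\alpha_cK_c(X)/S(X)$. By Jensen's inequality, $\bar V$ obeys the Chernoff bound for $\chi^2_{k_1}/k_1$. So the event $E_1=\{\bar V\le1+N/k_1\}$ fails with probability at most $e^{-M/16}$. On $E_1$, Jensen's inequality also gives $\sum_c\alpha_c\hat K_c\ge e^{-M}S(X)$. Therefore
$$\Pr\{E_1,\ X=x,\ c\text{ is chosen}\}\le e^{5M}\alpha_c\nu_c(x).$$

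Remove from $E_1$ the event $|\tilde X_1|>\eta$, which costs at most $2e^{-3M}$ by (6). Then remove those centres whose remaining probability is below $e^{-M}\alpha_c$, which costs at most $e^{-M}$. Call the result $E$.

Given $c$ and $E$, the law of $X$ is at most $e^{6M}\nu_c$. Moreover,
$$x-c=\frac{(r_c^2\tilde x_1,\ r_c\tilde x^\perp)}{1+\rho\tilde x_1},\qquad r_c^2\le2\kappa .$$
Thus on $E$ we have $|\xi_1|\le4|\tilde x_1|$ and $|\langle v,\xi^\perp\rangle|\le4|\langle v,\tilde x^\perp\rangle|$. Flatness follows from (6). □

We exploit flatness through the Schur test. Let $\phi(X)$ take values in a Hilbert space, with $\|\phi\|\le B$. Suppose that $\Pr\{|\langle\phi(x),\phi(X)\rangle|>a^2\}\le e^{-M}$ for every $x$ in the support. Then, for $\|T\|_{\rm HS}\le1$ and any event $F$ determined by $X$,

$$\mathrm E[\|T\phi\|^2\mathbf 1_F]\le\|\mathrm E[\phi\otimes\phi\,\mathbf 1_F]\|_{\rm op}\le a^2\Pr(F)+B^2e^{-M}. \tag{7}$$

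The last inequality bounds the norm of the Gram kernel on $F$ by its largest absolute row integral. Choosing $F=\{\|T\phi\|>2a\}$ yields

$$\Pr\{\|T\phi\|>2a\}\le(B/a)^2e^{-M}. \tag{8}$$

**Lemma 2.** *Let $X$ be $10n$-flat about $c$, and let $Q_{f,h}(u)$ be the Taylor polynomial of degree $n$ at zero of $u\mapsto p_{f,h}(c+u(X-c))$. For $0\le h\le1$ and $u\in[0,1]$,*
$$\mathrm E\sup_{0\le f\le1}\big|p_{f,h}(c+u(X-c))-Q_{f,h}(u)\big|\le e^{-n}.$$

*Proof.* For $x,x'$ in the support and complex $z,z'$, put $\varphi(z,z')=\langle c+z(x-c),\,c+z'(x'-c)\rangle$, extended bilinearly. Then
$$|\varphi|\le1-\kappa+\kappa\Big[\delta(|z|+|z'|)+\tfrac12|zz'|\big(\delta^2+|\langle\xi^\perp,\xi'^\perp\rangle|\big)\Big].$$

Let $\phi_j(x)$ be $(c+u(x-c))^{\otimes j}$ with its terms of degree at most $n$ in $u$ removed. Taking $x'=x$, we have $|\varphi|\le1$ for $|z|,|z'|\le1/3$. Cauchy's estimate for $\varphi^j$ shows that the coefficient of $u^i$ in the tensor power has norm at most $3^i$. Hence $\|\phi_j(x)\|\le3^{n+1}$.

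If $|\langle\xi^\perp,\xi'^\perp\rangle|\le3\delta$, then $|\varphi|\le1$ for $|z|,|z'|\le8$. In that case
$$|\langle\phi_j(x),\phi_j(x')\rangle|\le\sum_{i,i'>n}8^{-i-i'}\le8^{-2n}.$$

By (4), the square of the supremum in the lemma is at most $\sum_j\|T_j[h]\phi_j(X)\|^2$. Since $\sum_j\|T_j[h]\|_{\rm HS}^2\le1$, inequality (7) bounds its mean by $8^{-2n}+9^{n+1}e^{-10n}\le e^{-2n}$. □

The next lemma shows that smoothness survives repeated multiplication by rough bounded functions. Regularity under bounded forcing is a familiar theme for Hamilton–Jacobi equations [2], and we need a dimension-free discrete version. Let $\mathcal P_\tau$ denote convolution with $\mathcal N(0,\tau I)$.

**Lemma 3.** *Let $H=\mathcal P_{\tau_1}m_1\mathcal P_{\tau_2}\cdots m_{n-1}\mathcal P_{\tau_n}g$, where $\tau_i\in[\tau/3,\tau]$ and each $m_i$ is multiplication by a measurable function with values in $[1/2,3/2]$. If $g>0$ and $\sup g/\inf g\le e^{CnL}$, then $\log H$ is $CL/\sqrt\tau$-Lipschitz.*

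*Proof.* Write $H(B)=\mathrm E[g(B+S_n)\prod_{i<n}m_i(B+S_i)]$, where $S_i$ is a Gaussian walk with variance $\theta_i=\tau_1+\dots+\tau_i$. Let $Q$ be the law of the walk weighted by this integrand. Then $\nabla\log H(B)=\mathrm E_QS_1/\theta_1$.

For $i<j\le2i$, the bridge variable $S_i/\theta_i-S_j/\theta_j$ is independent of $(S_j,\dots,S_n)$ and has variance at most $3/(i\tau)$ per coordinate. Conditionally on $(S_j,\dots,S_n)$, the density of $Q$ is at most $3^j$. So (G3) gives
$$\|\mathrm E_Q(S_i/\theta_i-S_j/\theta_j)\|\le4/\sqrt\tau .$$
Applied to the whole walk, (G3) also gives $\|\mathrm E_QS_n/\theta_n\|\le C\sqrt{L/\tau}$. Sum along $i=1,2,4,\dots,n$. □

The core of the argument is the simulation under a flat prior.

**Theorem 2.** *If $X$ is $20k_2$-flat about $c$, there is a decoder using $k_2$ rows whose output law $\hat p(x)$ satisfies $\mathrm E\|\hat p(X)-p(X)\|_1\le C\varepsilon$.*

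*Proof.* Let each party switch, with probability $\varepsilon$, to sending uniform bits. This changes $p$ by $O(\varepsilon)$, so we may assume $f_v,h_v\ge e^{-n}$.

We use blocks $l=0,\dots,l_*$, where $l_*=\lceil4nL\rceil$. Put
$$t_l=(1+1/n)^{l-l_*},\qquad\tau_0=t_0,\qquad\tau_l=t_l-t_{l-1}=t_{l-1}/n .$$
Thus $t_0\le\varepsilon/n^2$ and $t_{l_*}=1$.

**Step 1 [Estimation].** From a row $(w,g)$, form $z=\sqrt{2/\kappa}\,(w-g_1)+\zeta_0$, with $\zeta_0$ a fresh standard normal variable. Given $X$, it has variance $5-\sqrt8\,\xi_1\le6$. The vector
$$V=\big((5-z^2)/\sqrt8,\ zg^\perp\big)$$
has conditional mean $\xi$. Gaussian moment bounds give $\|TV\|_{L^q}\le Cq\|T\|_{\rm HS}$ for every linear map $T$ into a Hilbert space.

Let $y$ be the average of $\lceil Cq^3/\gamma^2\rceil$ such vectors. Symmetrisation and the Khintchine–Kahane inequality show that, given $X$,
$$\mathrm Ey=\xi,\qquad\|T(y-\xi)\|_{L^q}\le\gamma\|T\|_{\rm HS}. \tag{9}$$
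Each block $l\ge1$ uses $q$ fresh estimates $y_1,\dots,y_q$. In total this takes $O(nL^8)\le k_2$ rows.

These observations preserve flatness. At any fixed stage, the likelihood of the observed $z$'s, given the $g$'s and $X$, is at most the maximum of the standard normal density in that dimension. Their marginal density is at least $e^{-k_2}$ times the standard normal density, except with probability $e^{-k_2}$. Their sum of squares is at most $36k_2$, except with probability $e^{-k_2}$. So, with probability at least $1-2e^{-k_2}$, the posterior is at most $e^{19k_2}$ times the prior, and is therefore $k_2$-flat.

**Step 2 [Hybrid protocols].** For independent standard Gaussian $Z,w,w'\in\mathbb R^d$ and $G'\in\mathbb R^{d\times s}$, put
$$\mathsf W=\sqrt\rho\,Z+\sqrt{\kappa/2}\,(w+w'),\qquad\mathsf G=\sqrt\rho\,Ze_1^T+G'\Lambda. \tag{10}$$
This pair has cross-covariance $c$. If instead $(w,G')$ has cross-covariance $u\xi$, with $|u|\le1/3$, then $(\mathsf W,\mathsf G)$ has cross-covariance $c+u(x-c)$.

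Start from $f^{(-1)}=f$ and $h^{(-1)}=h$. In block $l$, the decoder draws fresh $Z,w$ and defines
$$f_v^{(l)}(A)=\mathrm E_{w'}f_v^{(l-1)}(A+\sqrt{\tau_l}\,\mathsf W),$$
$$h_{v,B}(G')=h_v^{(l-1)}(B+\sqrt{\tau_l}\,\mathsf G),\qquad H_v^{(l)}(B)=\mathrm E_{G'}h_{v,B}(G').$$
For $l=0$, set $h^{(0)}=H^{(0)}$. For $l\ge1$, define the correction
$$\Xi_v(B)=\frac1{H_v^{(l)}(B)}\sum_{j=1}^q\big(T_j[h_{v,B}]\,y_1\otimes\dots\otimes y_j\big)(w).$$

By linearity, the functions $H_v^{(l)}(1+\Xi_v)$ satisfy the equations (2), and $\Xi_{\rm root}=0$. They may, however, be negative. We therefore stop the correction along the tree. On each path, find the first node $v$ having a child with $|\Xi|>1/2$, and assign the value $\Xi_v$ to all descendants of $v$. Call the result $\Xi'$, and set
$$h_v^{(l)}=H_v^{(l)}(1+\Xi_v').$$
Now $|\Xi'|\le1/2$. The equations (2) still hold, because at and below a stopping node we multiply the strategy $H^{(l)}$ by a common factor. Thus $(f^{(l)},h^{(l)})$ is again a protocol.

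Let $p^{(l)}(x)$ be its transcript law on the input $\sqrt{1-t_l}\,(W,G)$, where $(W,G)$ is a fresh pair with cross-covariance $x$. For $l=l_*$ the input is zero. The decoder can therefore sample from $p^{(l_*)}$ without knowing $x$, and this sample is its output.

**Step 3 [The first block].** By (10), the mean of $p^{(0)}(x)$ is $p(c+(1-t_0)(x-c))$.

Regard $Q(u)=(Q_{f_\pi,h_\pi}(u))_\pi$ as a polynomial with values in the space normed by $\mathrm E\|\cdot\|_1$. By Lemma 2, it is within $2^be^{-n}\le\varepsilon$ of $p(c+u(X-c))$ on $[0,1]$. In particular, its norm there is at most $2$. The Markov brothers' inequality, applied to linear functionals of $Q$, bounds its derivative by $4n^2$. Hence
$$\mathrm E\|p(X)-p(c+(1-t_0)(X-c))\|_1\le2\varepsilon+4n^2t_0\le6\varepsilon. \tag{11}$$

**Step 4 [Smoothness].** Fix $l\ge1$. The function $f_v^{(l)}$ is a translate of $\mathcal P_{\kappa t_l/2}f_v$. By (G3), its logarithm is $\sqrt{4n/(\kappa t_l)}$-Lipschitz.

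Let $F_v(w)$ denote $f_v^{(l)}(A)$ as a function of the current $w$. Since $\tau_l\le t_l/n$, its logarithm is $\sqrt2$-Lipschitz. So (G2) gives
$$\|F_v\|_2\le e^2\|F_v\|_1. \tag{12}$$

On the learner's side, use the coordinates $B\Lambda^{-1}$ and absorb the translations into the functions. Split the initial smoothing into $n$ equal steps. Then $H_v^{(l-1)}$ has the form in Lemma 3 with $\tau=\tau_l$. Indeed, the last $n$ smoothing variances lie in $[\tau_l/3,\tau_l]$, and every intermediate function lies between $2^{-l_*}e^{-n}$ and $1$.

Since $h_v^{(l-1)}/H_v^{(l-1)}\in[1/2,3/2]$, (G2) gives $\|h_{v,B}\|_2\le e^{CL^2}\|h_{v,B}\|_1$. By (G1) and (4),
$$\|T_j[h_{v,B}]\|_{\rm HS}\le(CL)^jH_v^{(l)}(B)\qquad(j\ge1). \tag{13}$$
This holds for every history, with a constant independent of $c_0$.

**Step 5 [One block].** Fix $l\ge1$ and a history before block $l$ for which the posterior of $X$ is $k_2$-flat. Split the input of protocol $l-1$ into a part $(A,B)$ of variance $1-t_l$ and a part of variance $\tau_l$, independent given $X$. The matrix $B$ is independent of $X$, although $A$ need not be, given $B$.

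Apply Lemma 2 with $u=1$ to the second part. The supremum over $f$ in that lemma allows for the dependence of $A$ on $X$. The Taylor coefficients are identified by (4) and (10). Thus, up to a mean absolute error of $e^{-n}$, the probability $p_\pi^{(l-1)}(X)$ equals
$$\mathrm E_{A,B,Z}\sum_{j=0}^n\big\langle F_\pi,\ T_j[h_{\pi,B}]\,\xi^{\otimes j}\big\rangle. \tag{14}$$
The mean of $p_\pi^{(l)}(X)$, given $X$ and the history, is
$$\mathrm E_{A,B,Z}\,\mathrm E_{w,y}\big[F_\pi(w)\,H_\pi^{(l)}(B)\,(1+\Xi_\pi')\big]. \tag{15}$$

Fix $B,Z$. Call $X$ *typical* if, for all nodes $v$ and all $1\le i\le j\le n$,
$$\|T_j[h_{v,B}](\xi^{\otimes i}\otimes\cdot\,)\|_{\rm HS}\le2\gamma^i\|T_j[h_{v,B}]\|_{\rm HS}. \tag{16}$$
By flatness, for each $\xi'$ in the support we have $|\langle\xi,\xi'\rangle|\le4\delta=\gamma^2$, except with probability $e^{-k_2}$. Apply (8) to $\phi=\xi^{\otimes i}$. It shows that $X$ is atypical with probability at most
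$$2^{b+1}n^2(3/\gamma)^{2n}e^{-k_2}\le e^{-k_2/2}.$$
The integrands in (14) and (15) are bounded by $3^{n+1}$. So atypical $X$ contribute at most $e^{-n}$ per leaf.

Let $X$ be typical. Expand each $y_i$ as $\xi+(y_i-\xi)$. Use (16) for the factors $\xi$, and (9) successively for the other factors. With (G1) in the variable $w$ and (13), this gives
$$\|\Xi_v\|_{L^q(w,y)}\le2\sum_{j\ge1}\big(2\gamma\,CL\sqrt q\big)^j\le\frac1{2e},$$
provided $c_0$ is small. Hence $\Pr\{|\Xi_v|>1/2\}\le e^{-q}$. Only $2b$ nodes can cause a stop on the path to $\pi$, so Hölder's inequality gives
$$\|\Xi_\pi-\Xi_\pi'\|_{L^2(w,y)}\le(2be^{-q})^{1/4}.$$

If $\Xi'$ is replaced by $\Xi$ in (15), unbiasedness of the $y_i$ gives exactly the terms $j\le q$ of (14). The terms $j>q$ are controlled by (13) and (16). Using (12), the two integrands therefore differ by at most
$$C\big[(be^{-q})^{1/4}+2^{-q}\big]\,\|F_\pi\|_1H_\pi^{(l)}(B)\ \le\ \frac{C\varepsilon}{n^2}\,\|F_\pi\|_1H_\pi^{(l)}(B).$$

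The weights $\|F_\pi\|_1H_\pi^{(l)}(B)$ come from a pair of strategies, so they sum to one. Consequently, block $l$ costs at most $C\varepsilon/n^2+2^{b+1}e^{-n}$ in mean $\ell_1$ distance. Histories with a non-flat posterior add at most $4e^{-k_2}$.

Summing over the $l_*\le n^2$ blocks and adding (11) completes the proof. □

**Proof of Theorem 1.** Fix a finitely supported prior on the open ball. Apply Lemma 1 with $M=20k_2$. Then run the decoder of Theorem 2 on fresh rows, using the law of $X$ given $c$ and $E$. The decoder need not know whether $E$ occurred. By convexity of the norm, its output law satisfies $\mathrm E\|\hat p(X)-p(X)\|_1\le C\varepsilon$. The number of rows is
$$O(k_2/\delta^4)=O(nL^{20})=O\big(b\log^{21}(b/\varepsilon)\big).$$

We now remove the prior. Decoders are measurable maps from $\mathbb R^{k(s+1)}$ to the simplex of transcript laws, and they form a convex, weak-* compact subset of $L^\infty$. For $\|x\|<1$ the rows have a density, so $\hat p(x)$ is a continuous affine function of the decoder. The minimax theorem gives one decoder with error $C\varepsilon$ at every point of any given finite set. By compactness, one decoder works on the whole open ball.

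Finally, for $\lambda<1$, replacing each projected coordinate $w$ by $\lambda w+\sqrt{1-\lambda^2}\,\zeta_0$ turns $P_x$ into $P_{\lambda x}$. By (4), $p$ is uniformly continuous on the closed ball. Taking $\lambda$ close enough to one therefore covers all $\|x\|\le1$, at a further cost of $\varepsilon$. □

## 4 Conclusions

For Gaussian embeddings, nonlinear coding, knowledge of the distribution and unlimited rounds of feedback together gain at most a polylogarithmic factor over one random projection. This supports treating the projection dimension as a property of the learning problem, and it turns lower bounds for RP into communication lower bounds.

The result has three limitations. The exponent in (3) has not been optimised, and we do not know whether $k=O(b)$ suffices for fixed $\varepsilon$. For exactly isometric embeddings, we cover schemes that work in all ambient dimensions, but not schemes tailored to a single $d$ close to $s$. Finally, the decoder is not claimed to be computationally efficient.
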